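# Deciding Hyperproperties for Security Protocols: A Dichotomy for Bounded Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many security goals are hyperproperties: they relate several runs of a protocol. For a bounded number of sessions, process equivalences are decidable, and the techniques behind this result were expected to extend to hyperproperties at large. In this article we determine how far decidability goes in the applied pi calculus with constructor-destructor subterm convergent primitives, at least one constructor having arity two or more. We consider a first-order logic with unguarded quantifiers over runs and messages, in which runs can be related through their messages, through the attacker's view of them, or through the attacker's recipes. To a sentence we associate a graph recording these relations and the order of quantification. We prove that model checking is decidable for all sentences with a given graph exactly when the graph has no recipe edge and no *fork*, a simple configuration of message and view edges. The negative side needs only one hash function. It rests on the undecidability of a basic secrecy notion: whether the attacker always considers at least two values possible for a secret. The positive side rests on a quantifier elimination theorem for term algebras with predicates for attacker knowledge.

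**Keywords:** verification, cryptographic protocols, hyperproperties, decidability

## 1 Introduction

Symbolic protocol analysis idealises cryptography and gives the attacker control of the network. Even with a bounded number of sessions, the attacker can send infinitely many different messages. Nevertheless, bounding the sessions has been a reliable route to decidability. It works for secrecy in the sense of deducibility [RT03] and for resistance to guessing attacks [B05]. Cheval, Kremer and Rakotonirina [CKR24] showed that it works for trace equivalence, similarity and bisimilarity, which are coNEXP complete for constructor-destructor subterm convergent primitives.

These equivalences are particular *hyperproperties* [CS10]. In the conclusion of [CKR24], the authors expect their technique to scale to hyperproperties in general, and propose to study the decidability of large fragments of the corresponding logics. We show that a very large fragment is indeed decidable, that a simple and natural property is not, and that a graph criterion separates the two.

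### Contributions

We work in the model of [CKR24], assuming that some constructor has arity at least two. We obtain:

1. a decision procedure for a hyperlogic with unguarded quantification over runs and messages, comparison of messages across runs, deducibility, and a knowledge modality;
2. the undecidability of *value opacity*, for three processes without conditionals that use only a hash function;
3. a classification of all patterns of comparison between runs as decidable or undecidable.

**Decision procedure.** The logic of Item 1 expresses the equivalences of [CKR24]. It also expresses statements such as "the attacker holds a message that it could not obtain in any run where Alice did not sign". Our main tool is the notion of a *shallow basis*, a small set of messages each of which has a name close to its root. Attacker knowledge is always generated by such a set. We prove that the term algebra keeps a decidable first-order theory when membership in the generated sets is added.

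**Undecidability.** A secret is value opaque if every complete run is indistinguishable from one in which the secret has another value. This is 2-value opaqueness in the sense of [HS04], and it needs only two quantifiers over runs. We reduce Hilbert's tenth problem to its negation.

**Classification.** The *pattern* of a sentence records the order of its variables and how they are compared. A *fork* is a path of message comparisons followed by indistinguishability tests, whose inner variables are quantified after both of its ends. Table 1 summarises the results. Each line concerns all sentences with the given pattern, whatever their quantifiers.

| Comparisons in the pattern | Model checking |
|---|---|
| messages only | decidable |
| views only | decidable, even with quantifiers over sets of runs |
| messages and views, no fork | decidable |
| a fork | undecidable with one hash function |
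| common recipes | undecidable with one hash function |

*Table 1. Summary of the results for bounded processes.*

### Related Work

The closest work is by Rakotonirina, Barthe and Schneidewind [RBS24], which follows the logics of [BDMR22]. It gives a procedure for bounded processes and subterm convergent theories, when message quantifiers are guarded and recipes are quantified only to express attacker knowledge. Our positive results need no guards. On the other hand, value opacity needs only guarded message quantifiers and uses recipes only through indistinguishability. These two restrictions are therefore not sufficient for decidability in the model of [CKR24], where different runs share their names. We have not determined how the precise definitions of [RBS24] treat this property, and none of our proofs relies on that work.

Epistemic logics for protocols are studied in [CD07, CDK09, TC11, M19]. Our modality carries messages from a run to their counterparts in an indistinguishable run, an idea due to Cohen and Dam [CD07]. Existential constraints with deducibility and non-deducibility are decided in [ACRT12].

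Quantifier elimination for term algebras goes back to Mal'cev [M71]. It extends to fixed regular predicates [CD94], whereas the subterm relation makes the theory undecidable [V87]. Our predicates have messages as parameters, so [CD94] does not cover them. Lemma 3.4 is a locality property of a familiar kind [RT03, AC06], close to the knowledge bases of [CKR24].

Our encoding of multiplication by shifted lists is inspired by Goldfarb [G81]. His construction substitutes arbitrary terms, while indistinguishability provides only injective substitutions between shallow bases. We overcome this by nesting two iterations. Section 5.3 adapts an idea of Degtyarev and Voronkov [DV96]. Forks are named by analogy with the information forks of distributed synthesis [FS05].

### Article Outline

Section 2 gives the model and states the dichotomy. Section 3 derives the decision procedures from a quantifier elimination theorem, which is proved in Section 4. Section 5 contains the undecidability results, and Section 6 concludes.

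## 2 Model

### 2.1 Messages and cryptography

There are infinitely many public *constants*, infinitely many private *names*, and finitely many *constructors* and *destructors* of positive arity. Constants and names are called *leaves*. The set $T$ of *messages* consists of the terms built from leaves with constructors. **Throughout, some constructor has arity at least two.**

A *theory* is a finite convergent rewriting system with rules $g(\ell_1,\dots,\ell_n)\to r$. Here $g$ is a destructor, the $\ell_i$ and $r$ are built from constructors, constants and variables, and $r$ is ground or a subterm of some $\ell_i$. Each destructor thus denotes a partial function on messages, whose graph is first-order definable from the constructors. Terms are evaluated bottom-up, and evaluation fails when a destructor is undefined.

A *frame* is a sequence of messages. A *recipe* is a name-free term over handles $\mathsf{ax}_1,\mathsf{ax}_2,\dots$ to its entries. Two frames of equal length are *statically equivalent* if the same recipes succeed on both, and the same pairs of successful recipes have equal values.

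### 2.2 Protocols

Processes are given by
$$P,Q ::= 0 \quad\big|\quad P\mid Q \quad\big|\quad \mathsf{if}\ u=v\ \mathsf{then}\ P\ \mathsf{else}\ Q \quad\big|\quad \overline u\langle v\rangle.P \quad\big|\quad u(x).P$$
with the semantics of [CKR24, Section 2.2]. Silent steps split a parallel composition, evaluate a conditional, or perform an internal communication. A visible output appends its message to the frame. A visible input receives the value of a recipe on the current frame. In both cases the channel must also be the value of a recipe. The visible actions, with their recipes, form the *labelling* of an execution.

A *system* is a finite set of ground processes. A *run* $\pi$ is a finite execution of one of them, from the empty frame, with the recipes forgotten. It consists of:

- its *control path*, which gives the initial process and, for each step, the rule applied and the instructions consumed;
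- its *transcript*, which lists the channel and the message of each visible step.

A system has finitely many control paths. We write $\pi|_i$ for the prefix of $\pi$ ending at its $i$-th visible step, $\pi|_0$ being empty. The set $D(\pi)$ of *deducible* messages consists of the values of recipes on the transcript, or equivalently on the final frame.

Two runs are *indistinguishable*, written $\pi\sim\rho$, if they have the same sequence of directions (input or output) and their transcripts are statically equivalent. We write $\pi\sim_i\rho$ if both have at least $i$ visible steps and $\pi|_i\sim\rho|_i$. We write $\pi\asymp\rho$ if they have a common labelling.

An *embedding* is an injective map, from a set of messages containing the constants and closed under constructors into $T$, that fixes constants and commutes with constructors. It *respects destructors* if, for all $\bar u$ in its domain, $g(\bar u)$ is defined exactly when $g(\theta\bar u)$ is, and then $\theta(g(\bar u))=g(\theta\bar u)$.

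**Lemma 2.1 (indistinguishable runs).** *Let $\pi,\rho$ have the same sequence of directions.*

1. *$\pi\sim\rho$ iff some embedding of $D(\pi)$ respects destructors and maps the transcript of $\pi$ to that of $\rho$. This embedding $\theta_{\pi,\rho}$ is unique and has image $D(\rho)$.*
2. *$\pi\sim\rho$ iff $\pi\asymp\rho$ and the final frames are statically equivalent. In that case the two runs have the same labellings.*
3. *If $\pi\sim\rho$, then their prefixes with equally many visible steps are indistinguishable. If they also have the same control path, then $\pi=\rho$.*

*Proof.* For Item 1, static equivalence says that mapping the value of each recipe on one transcript to its value on the other is well defined and bijective. This map has the stated properties. The converse and uniqueness follow by induction on recipes.

Item 2 holds because each channel or input entry is the value of a recipe on earlier outputs, and static equivalence preserves such equalities.

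In Item 3, the first claim is immediate. For the second, use induction on the entries. A channel or an input is computed from earlier entries by the same recipe in both runs. An output is determined by earlier entries and the control path. ∎

### 2.3 Security properties

**Definition 2.2 (core logic).** The logic $\mathcal L$ has run variables $\pi,\rho$ and message variables $x,y$. Its formulas are
$$\varphi ::= \mathsf{path}(\pi)=p \mid u=v \mid x\in D(\pi) \mid \neg\varphi \mid \varphi\wedge\varphi \mid \exists x.\varphi \mid \exists\pi.\varphi \mid \exists(\rho,\bar y)\sim(\pi,\bar x).\varphi .$$
Here $p$ is a control path. The terms $u,v$ are built with constructors from leaves, message variables and transcript entries $\pi[j]$ of any runs. An equality mentioning a missing entry is false. Quantifiers range over all messages and all runs of the system.

In the last construct, the *modality*, the only free variables allowed in $\varphi$ are $\rho$ and $\bar y$. It holds if $\bar x\in D(\pi)$ and $\varphi$ holds for some $\rho\sim\pi$ with $\bar y=\theta_{\pi,\rho}(\bar x)$. The tuples may be empty.

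The modality thus evaluates the same recipes in an indistinguishable run. Destructors, values of process variables, equality of runs and the prefix order are all definable. So are the usual temporal operators, since runs have bounded length.

**Example 2.3.** The formula
$$\exists x.\ x\in D(\pi)\wedge\forall\rho.\,\big(x\in D(\rho)\to\psi(\rho)\big)$$
says that in $\pi$ the attacker holds transferable evidence for $\psi$. Trace inclusion of $P$ in $Q$ says that every run $\pi$ of $P$ satisfies $\exists\rho\sim\pi.$ "$\rho$ is a run of $Q$".

For bisimilarity, let $p,p'$ be control paths with equally many visible steps. For runs $\pi$ with path $p$, define
$$\mathit{Bis}_{p,p'}(\pi)\ =\ \mathit{Step}_{p,p'}(\pi)\ \wedge\ \exists\rho\sim\pi.\,\big(\mathsf{path}(\rho)=p'\wedge \mathit{Step}_{p',p}(\rho)\big).$$
Here $\mathit{Step}_{p,p'}(\pi)$ says that every one-step extension of $\pi$, say with path $q$, satisfies $\mathit{Bis}_{q,q'}$ for some $q'$ that has $p'$ as a prefix. The recursion ends because $|p|+|p'|$ increases. By Lemma 2.1, the formula says that $\pi$ has a counterpart with path $p'$ and that the two runs end in bisimilar states. Dropping $\mathit{Step}_{p',p}$ gives simulation.

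### 2.4 Decision problems

We now allow $\sim_i$ and $\asymp$ to be used freely as atoms.

**Definition 2.4 (pattern, fork).** A *pattern* is a sequence $v_1,\dots,v_n$ of run and message variables, with undirected edges of three colours: *message*, *view* and *recipe*. Edges join distinct variables, and parallel edges are allowed. View and recipe edges join run variables.

A sentence *conforms* to the pattern if it has the form $Q_1v_1\cdots Q_nv_n.\psi$, where $Q_i\in\{\exists,\forall\}$ and $\psi$ is a Boolean combination of:

- formulas of $\mathcal L$ whose distinct free variables are pairwise joined by message edges;
- atoms $v\sim_i v'$ along view edges;
- atoms $v\asymp v'$ along recipe edges.

A *fork* is a path $u_0,\dots,u_k$ made of one or more message edges followed by one or more view edges, whose inner vertices are distinct and come after both $u_0$ and $u_k$ in the sequence. We allow $u_0=u_k$.

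Every first-order sentence over these atoms conforms to some pattern once it is in prenex form. For a pattern $G$ we study the problem $\mathrm{Check}(G)$:

▷ **Input:** a theory with its signature, a system, and a sentence conforming to $G$.

▷ **Question:** does the system satisfy the sentence?

**Theorem 2.5 (dichotomy).** *$\mathrm{Check}(G)$ is decidable iff $G$ has no recipe edge and no fork. A single algorithm handles all such patterns. For every other pattern, the problem is undecidable already when the only function symbol is a binary constructor.*

The theorem follows from Propositions 3.9, 5.5 and 5.6.

## 3 Structure of the decision procedure

### 3.1 The key tool: shallow bases

For $B\subseteq T$, let $\mathrm{Gen}(B)$ be the closure of $B$ and the constants under constructors. A message is *composable* in a set if it has the form $f(\bar t)$ with all $t_i$ in that set. Let $L\ge1$.

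**Definition 3.1 (basis, cover).** An *anchor* of $b\in B$ is a sequence $b=z_0,z_1,\dots,z_j$ such that each $z_{i+1}$ is an argument of $z_i$, the message $z_j$ is a name, and $z_1,\dots,z_j\notin B$. The set $B$ is an *$L$-basis* if $|B|\le L$ and each of its elements has an anchor with $j\le L$.

A message $t$ is *built on* $S$ if it is obtained by filling a context made of constructors and constants with elements of $S$, using each at least once. An *$L$-cover* of $t$ is an $L$-basis on which $t$ is built.

Reading an anchor backwards shows that $z_1,\dots,z_j\notin\mathrm{Gen}(B)$. Hence no element of a basis $B$ is a constant or is composable in $\mathrm{Gen}(B)$. Each $t\in\mathrm{Gen}(B)$ therefore decomposes uniquely into a name-free context and elements of $B$. The elements used form its *support* $\mathrm{supp}_B(t)$.

Two consequences will be used often. First, subsets of $L$-bases are $L$-bases, so the support of $t$ is an $L$-cover of $t$. Second, a bijection between two bases extends to an embedding.

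Let $\mathfrak T$ be the structure on $T$ with the constructors, the leaves, a predicate $\mathrm{Name}$, and, for all $L$ and $n$, the predicate
$$\text{“}\{b_1,\dots,b_n\}\text{ is an }L\text{-basis and }x\in\mathrm{Gen}(b_1,\dots,b_n)\text{”}.$$

**Definition 3.2 (local formula).** The *$L$-local* formulas are obtained from the atoms $x=y$, $x=a$ (for a leaf $a$) and $\mathrm{Name}(x)$ by Boolean connectives and two forms of quantification over fresh variables $\bar y$:
$$\exists\bar y.\,\big(x=f(\bar y)\wedge\varphi\big),\qquad \exists\bar y.\,\big(\bar y\text{ lists an }L\text{-cover of }x\text{ without repetition}\ \wedge\ \varphi\big).$$

A local formula inspects only subterms of its free variables.

**Theorem 3.3 (quantifier elimination).** *Every first-order formula over $\mathfrak T$ is effectively equivalent to an $L$-local formula for some $L$. In particular, the theory of $\mathfrak T$ is decidable.*

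We prove this in Section 4 and assume it until then.

### 3.2 The attacker's knowledge

Fix a system, and let $L\ge1$ bound its size, with terms counted as trees. Call a message *hidden* in a set $D$ if it is a subterm of an element of $D$ but is not in $D$.

**Lemma 3.4 (knowledge has a shallow basis).** *For every run $\pi$, the set $D(\pi)$ is generated by an $L$-basis, has at most $L$ hidden messages, and involves only names of the system.*

*Proof.* Let $D=D(\pi)$. Let $H$ be the set of values taken during $\pi$ by those subterms of the process that are names or have a constructor at the root. Each variable is bound at most once, so $|H|\le L$.

Call a message *good* if each of its subterms is in $H$, is a constant, or is composable in $D$. A destructor returns a subterm of an argument or a name-free message, so it preserves goodness. A constructor applied by the attacker gives a message composable in $D$. A constructor applied by the process gives an element of $H$. By induction along the run, and on terms and recipes, all values computed by the process and all elements of $D$ are good.

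Let $B$ be the set of elements of $D$ that are neither constants nor composable in $D$. Then $D=\mathrm{Gen}(B)$. By goodness, $H$ contains $B$, the hidden messages, and all names involved. Each element of $B$, and each hidden message, is a name or has a hidden argument. Following hidden arguments gives anchors of length at most $L$. ∎

**Lemma 3.5 (definability of runs).** *For each control path $p$ one can compute formulas $\mathit{Run}_p(\bar w)$ and $\mathit{Ded}(\bar w,x)$ over $\mathfrak T$. The first defines the transcripts of the runs with path $p$. On the transcript of a run $\pi$, the second defines $D(\pi)$.*

*Proof.* Let $\mathit{Ded}(\bar w,x)$ say that $x\in\mathrm{Gen}(B)$ for every $L$-basis $B$ such that $\mathrm{Gen}(B)$ contains $\bar w$ and is closed under destructors. Every such set contains $D(\pi)$, and by Lemma 3.4 one of them equals $D(\pi)$.

Define $\mathit{Run}_p$ by induction on $p$. Along a fixed path, each term in an executed instruction is a fixed term over the input entries. The side conditions of the last step, and the values of its channel and output, are therefore first-order. The deducibility of its channel and input is expressed by $\mathit{Ded}$ on the preceding transcript. ∎

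### 3.3 Moving to an indistinguishable run

The graph of $\theta_{\pi,\rho}$ is not effectively definable in $\mathfrak T$, since that would contradict Theorem 5.1. We can nevertheless express any property of $\theta(\bar x)$ in terms of $\bar x$, by describing the image of $\theta$ from within its domain.

**Proposition 3.6 (transfer).** *Given $L$ and a finite set $N_0$ of names, one can compute a finite set of* shapes *$\Delta$ and formulas $\mathit{Valid}_\Delta(\bar b,\bar z)$ over $\mathfrak T$ such that:*

1. *If $\mathit{Valid}_\Delta(\bar b,\bar z)$ holds, then $\bar b$ lists an $L$-basis and $(\Delta,\bar b,\bar z)$ determines an embedding $\theta$ of $\mathrm{Gen}(\bar b)$.*
2. *If $\bar b$ lists an $L$-basis, every embedding of $\mathrm{Gen}(\bar b)$ whose image has at most $L$ hidden messages and involves only names of $N_0$ arises in this way.*
3. *For every formula $\varphi(\bar y)$ over $\mathfrak T$ one can compute $\varphi^\Delta(\bar b,\bar z,\bar x)$ which, for valid $\bar b,\bar z$ and $\bar x\in\mathrm{Gen}(\bar b)$, is equivalent to $\varphi(\theta\bar x)$.*

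*Proof.* A shape has at most $L$ *base nodes*, identified with the entries of $\bar b$, and at most $L$ *hidden nodes*. It orders all nodes linearly. It labels each node by a name of $N_0$ or by an expression $f(e_1,\dots,e_n)$. Each $e_i$ is a hidden node or a parameter from $\bar z$, and at least one $e_i$ is a hidden node. There are finitely many shapes.

The formula $\mathit{Valid}_\Delta$ states that:

- $\bar b$ lists an $L$-basis $B$ without repetition, and $\bar z\in\mathrm{Gen}(B)$;
- distinct nodes have distinct labels once the parameters are instantiated;
- the hidden nodes in the label of a node, and the supports of the parameters in that label, precede the node.

▷ *Item 1.* Let $U$ be the disjoint union of $\mathrm{Gen}(B)$ and the hidden nodes. Give each element of $U$ a *decomposition*. For a node, this is its label. For any other element, it is its usual form as a constant or as $f(\bar t)$ with $\bar t\in\mathrm{Gen}(B)$.

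By the third condition, unfolding decompositions terminates and defines a map $\mathrm{val}:U\to T$ whose image is closed under subterms. Distinct elements have distinct decompositions, by the second condition and because every label is a name or mentions a hidden node. By induction on the size of values, $\mathrm{val}$ is injective. Its restriction $\theta$ to $\mathrm{Gen}(B)$ is an embedding.

▷ *Item 2.* Take one hidden node for each hidden message of the image. Label a node by the root of its value, where an argument $t$ is represented by the parameter $\theta^{-1}(t)$ if it is in the image, and by its hidden node otherwise. Order the nodes by the size of their values.

A hidden message is neither a constant nor composable in the image. By injectivity, the same holds for $\theta(b)$ with $b\in B$. So the labels have the required form, and the three conditions hold.

▷ *Item 3.* By Theorem 3.3, assume that $\varphi$ is $L'$-local. Its evaluation then stays within $\mathrm{val}(U)$, so we may let its variables range over $U$. A quantifier over $U$ is a quantifier over $\mathrm{Gen}(B)$ together with a finite case distinction. Equality, leaves and decompositions in $U$ are definable from $\bar b,\bar z$. Hence so is the property that $\mathrm{val}(E)$ is an $L'$-basis, for a tuple $E$ in $U$.

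A basis covers a message iff it generates that message and none of its proper subsets does. It remains to define $\mathrm{val}(t)\in\mathrm{Gen}(\mathrm{val}\,E)$ when $\mathrm{val}(E)$ is an $L'$-basis. We claim that it is equivalent to the following first-order condition.

> There are an $(L+L')$-basis $G\subseteq\mathrm{Gen}(B)$ and a set $H$ of hidden nodes such that $X=\mathrm{Gen}(G)\cup H$ contains $t$, and each element of $G\cup H$ belongs to $E$ or decomposes as a constructor applied to elements of $X$.

If the condition holds, induction on the size of values gives $\mathrm{val}(X)\subseteq\mathrm{Gen}(\mathrm{val}\,E)$.

Conversely, let $X=\mathrm{val}^{-1}(\mathrm{Gen}(\mathrm{val}\,E))$, let $H$ be its set of hidden nodes, and let $I=X\cap\mathrm{Gen}(B)$. Let $G$ consist of the messages of $I$ that are neither constants nor composable in $I$. Then $I=\mathrm{Gen}(G)$, and the requirement on elements of $G\cup H$ holds. We check that $G$ is an $(L+L')$-basis.

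An element of $G\setminus B$ has its usual decomposition in $U$, so it belongs to $E$. Thus $|G|\le L+L'$. An element of $G\cap B$ keeps its anchor from $B$.

For $u\in G\setminus B$, pull back to $U$ the anchor of $\mathrm{val}(u)$ in $\mathrm{val}(E)$. After $u$, this path avoids $X$. It ends at a node, and it cannot leave $\mathrm{Gen}(B)$ before meeting some $b\in B$. Up to the first such $b$ it follows usual decompositions. Continuing with the anchor of $b$ in $B$ gives an anchor of $u$ in $G$ of length at most $L'+L$. ∎

### 3.4 Decision procedure for the core logic

**Theorem 3.7 (decidability of $\mathcal L$).** *Given a theory, a system and a sentence of $\mathcal L$, one can decide whether the system satisfies the sentence.*

*Proof.* For each formula, and each choice of control paths for its free run variables, we compute a formula over $\mathfrak T$ that expresses it in terms of transcripts. Atoms, connectives and message quantifiers are immediate from Lemma 3.5. A run quantifier becomes $\bigvee_p\exists\bar w.\,\mathit{Run}_p(\bar w)\wedge\cdots$.

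Consider $\exists(\rho,\bar y)\sim(\pi,\bar x).\varphi$, where $\pi$ has path $p$ and transcript $\bar w$. Let $\varphi_q$ translate $\varphi$ when $\rho$ has path $q$. Take the disjunction, over all shapes $\Delta$ and all paths $q$ with the same directions as $p$, of the statement that there are $\bar b,\bar z$ such that:

- $\mathit{Valid}_\Delta(\bar b,\bar z)$ holds, $\mathrm{Gen}(\bar b)=D(\pi)$, and $\bar x\in D(\pi)$;
- the resulting embedding $\theta$ respects destructors;
- $(\mathit{Run}_q\wedge\varphi_q)^\Delta(\bar b,\bar z,\bar w,\bar x)$ holds.

The second condition is first-order. It says that on $D(\pi)$ the formulas defining the domain and the graph of each destructor agree with their $\Delta$-translations. Lemma 2.1 shows that the disjunction implies the modality. Lemma 3.4 and Item 2 of Proposition 3.6 give the converse.

We conclude by Theorem 3.3. ∎

No elementary time bound is possible, because $\mathcal L$ contains the first-order theory of a pairing function, and no such theory is elementary [FR79].

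### 3.5 Decision procedure for fork-free patterns

Call a formula of $\mathcal L$ *unary* if it has at most one free variable.

**Lemma 3.8 (eliminating a run compared by views).** *Let $\varphi(\pi)$ be unary, and let $\Theta$ be a Boolean combination of atoms $\pi\sim_j\pi_k$, with $1\le k\le n$. Then $\exists\pi.\,\varphi\wedge\Theta$ is effectively equivalent to a Boolean combination of unary formulas and atoms $\pi_k\sim_j\pi_l$.*

*Proof.* Distinguish cases on the largest $i$ such that $\pi\sim_i\pi_k$ for some $k$, and on such a $k$. This $i$ exists because $\sim_0$ always holds. In each case, $\pi\sim_j\pi_l$ is equivalent to "$j\le i$ and $\pi_k\sim_j\pi_l$". So $\Theta$ moves out of the quantifier, which leaves
$$\exists\pi.\ \varphi(\pi)\wedge\pi\sim_i\pi_k\wedge\bigwedge_l\pi\not\sim_{i+1}\pi_l. \tag{1}$$

Let $C$ be the $\sim_i$-class of $\pi_k$. Call a $\sim_{i+1}$-class *marked* if it contains a run satisfying $\varphi$. Then (1) holds iff one of the following does:

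- $C$ contains a run with exactly $i$ visible steps that satisfies $\varphi$;
- $C$ contains more marked classes than are occupied by those $\pi_l$ that lie in $C$.

For any unary $\psi$, the statement "some run $\sim_j$-related to $\rho$ satisfies $\psi$" is unary: pass to $\rho|_j$, apply the modality, and quantify over extensions. This expresses the first alternative. It also shows that the number of occupied marked classes, which is at most $n$, is determined by unary formulas and atoms between the $\pi_l$.

It remains to express that $C$ contains at least $s$ marked classes. Represent each class by its member that ends at visible step $i+1$ and has the least control path, in some fixed order. This member is unique by Lemma 2.1, and being a representative is unary.

By the same lemma, all representatives in $C$ with a given path $p$ have the same prefix up to visible step $i$. So the existence of $s_p\ge1$ marked representatives in $C$ with path $p$ is unary. Indeed, apply the modality to $\pi_k|_i$ to reach that prefix, and quantify over $s_p$ distinct extensions of it. Finally, take the disjunction over all ways of writing $s=\sum_ps_p$. ∎

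**Proposition 3.9 (decidable patterns).** *A sentence conforming to a pattern without recipe edges and without forks is effectively equivalent to a sentence of $\mathcal L$. Its model checking is therefore decidable.*

*Proof.* We eliminate the last variable $v_n$. By duality its quantifier is existential. Put the matrix in disjunctive normal form and restrict the quantifier to the conjuncts that mention $v_n$.

The edges at $v_n$ all have the same colour, since otherwise $v_n$ would be the middle of a fork. If they are message edges, or if there are none, the quantified conjunction is a formula of $\mathcal L$. If they are view edges, apply Lemma 3.8.

The new sentence conforms to the pattern obtained by deleting $v_n$ and joining its neighbours pairwise in that colour. Suppose this pattern has a fork. The fork must use a new edge, and its edges of that colour are consecutive. Replace the stretch from the start of its first new edge to the end of its last new edge by two edges through $v_n$. This gives a fork of the original pattern, a contradiction. We conclude by induction and Theorem 3.7. ∎

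**Corollary 3.10 (sets of runs).** *Monadic second-order logic over the runs of a system, with the relations $\sim_i$ and any predicates on runs defined by unary formulas, has a decidable model checking problem.*

*Proof.* Let $\pi\mathrel{E_i}\rho$ mean that $\pi\sim_i\rho$ or $\pi\sim\rho$. These are finitely many nested equivalence relations, interdefinable with the $\sim_i$ using control paths. The structure is thus an iterated disjoint sum of singletons, of bounded depth.

We use the composition theorem [S75], together with quantifier elimination for the monadic theory of a pure set. They show that a monadic sentence about a disjoint sum, equipped with the relation "same summand", is effectively a Boolean combination of statements "at least $s$ summands satisfy $\Psi$", for monadic sentences $\Psi$. By induction on the depth, our sentence is effectively first-order. Its pattern has only view edges, so Proposition 3.9 applies. ∎

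The prefix order is available in this logic. By Lemma 2.1, a run $\pi$ with $i$ visible steps is a prefix of $\rho$ iff $\pi\sim_i\rho$ and its control path is a prefix of that of $\rho$.

## 4 Elimination of quantifiers

We now prove Theorem 3.3. Fix $L$. In this section, bases, covers and local formulas all refer to $L$.

### 4.1 Covers and local formulas

**Lemma 4.1 (few covers).** *A message has at most $(L+2)^L$ covers.*

*Proof.* Let $B$ cover $t$, and let $B_0\subsetneq B$. Call a position of $t$ *free* if no element of $B_0$ occurs at it or above it. Call a position a *hole* if it is a hole of the context in the decomposition of $t$ over $B$.

A hole $q$ carrying an element of $B\setminus B_0$ is free, because its proper ancestors carry composable messages. Extending it by an anchor gives a free position of a name, at depth at most $|q|+L$.

Let $p$ be the leftmost free position of a name among those of least depth. It depends only on $t$ and $B_0$. It lies at or below a hole $q$, which carries an element of $B\setminus B_0$. By minimality, $|p|\le|q|+L$. So one of at most $L+1$ subterms determined by $t$ and $B_0$ belongs to $B\setminus B_0$.

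Every cover is therefore obtained from $\varnothing$ by at most $L$ choices, each among at most $L+1$ candidates. ∎

Let $\mathrm{cl}(S)$ consist of $S$, the arguments of its elements, and the members of the covers of its elements. By Lemma 4.1, the size of the $m$-fold iterate $\mathrm{cl}^m(S)$ is computably bounded in terms of $m$ and $|S|$. Quantification over $\mathrm{cl}^m(\bar u)$ is local, and so is the property of being a basis.

**Lemma 4.2 (substitution).** *If $\varphi(x,\bar u)$ is local and $\tau$ is a constructor term over leaves and variables, then $\varphi(\tau,\bar u)$ is effectively equivalent to a local formula.*

*Proof.* It suffices to treat a leaf and a term $f(\bar y)$, by induction on $\varphi$. The case of a leaf is immediate, since the only cover of a constant is $\varnothing$ and the only cover of a name $a$ is $\{a\}$.

Let $x=f(\bar y)$. An equality of $x$ with another variable $v$ becomes $\exists\bar v.\,v=f(\bar v)\wedge\bar v=\bar y$. Other atoms on $x$, and decompositions of $x$, are evaluated directly. The covers of $x$ are $\{x\}$, if some $y_i$ has a name at depth less than $L$, and those unions of one cover of each $y_i$ that are bases. These can be enumerated by local quantifiers on $\bar y$. ∎

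### 4.2 Bounding the size of witnesses

**Proposition 4.3 (small witnesses).** *From a local formula $\varphi(x,\bar u)$ one can compute $K$ such that, whenever $\exists x.\varphi(x,\bar u)$ holds, some witness is a constructor term of size at most $K$ over the elements of $\mathrm{cl}^K(\bar u)$, the leaves of $\varphi$, and leaves that occur neither in $\bar u$ nor in $\varphi$.*

*Proof.* Let $x$ be a witness. We keep the part of $x$ that $\varphi$ can inspect, and replace the rest by small terms without creating or destroying covers.

▷ *Step 1: the inspected messages.* Let $m$ be the quantifier depth of $\varphi$, and let $S$ consist of $\bar u$ and the leaves of $\varphi$. Put
$$Y=\mathrm{cl}^m(S\cup\{x\}),\qquad W=\mathrm{cl}^{L+1}(Y).$$
Let $O$ be the least set with $S\subseteq O\subseteq W$ and $W\cap\mathrm{cl}^{L+1}(O)\subseteq O$. Then $O\subseteq\mathrm{cl}^{(L+1)|W|}(S)$.

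A non-leaf in $W\setminus O$ is *inner* if all its arguments are in $W$, and *frontier* otherwise. A basis is *relevant* if it covers an element of $Y$. The elements of a relevant basis, and their anchors of length at most $L$, lie in $W$ and include no frontier message.

▷ *Step 2: pads.* Fix a constructor $f_0$ of arity at least two and write $[s,t]=f_0(s,t,\dots,t)$. In what follows, fresh leaves are pairwise distinct and do not occur in $x$, $\bar u$ or $\varphi$.

Give each frontier message $t$ its own fresh constants $c_0,\dots,c_L$. For messages $a_1,\dots,a_r$, let $s_{ij}$ be obtained from $a_i$ by applying $[\,\cdot\,,c_j]$ exactly $L$ times. Let $\mathrm{pad}_t(\bar a)$ be the right-nested list of all the $s_{ij}$, ending in $[c_0,c_0]$. Its *spine* consists of the pad and its iterated last arguments. No message on the spine has a name at depth at most $L$.

For every basis $E$,
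$$\mathrm{pad}_t(\bar a)\in\mathrm{Gen}(E)\iff a_1,\dots,a_r\in\mathrm{Gen}(E). \tag{2}$$
The right-to-left direction is clear. For the other, the spine avoids $E$, so every $s_{ij}$ is in $\mathrm{Gen}(E)$. If $a_i$ were not, then for each $j$ one of the $L$ layers of $s_{ij}$ would be in $E$. These $L+1$ messages have distinct last arguments, which contradicts $|E|\le L$.

▷ *Step 3: the replacement.* Define $\eta$ on $W\cup\mathrm{cl}^{L+1}(O)$ by induction on size.

- On $\mathrm{cl}^{L+1}(O)$, it is the identity. We call these messages *fixed*.
- A leaf of $W\setminus O$ goes to a fresh leaf of the same kind.
- An inner message $f(\bar t)$ goes to $f(\eta\bar t)$.
- A frontier message $t$ that no relevant basis generates goes to $\mathrm{pad}_t$ of $L+1$ fresh names. By (2), no basis generates $\eta(t)$.
- For any other frontier message $t$, consider the relevant bases that generate it. Descend from the root of $t$, stopping at constants and at members of any of these bases. Let $A_t$ be the set of members reached, and put $\eta(t)=\mathrm{pad}_t(\eta A_t)$.

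In the last case, the descent stays in $\mathrm{Gen}(B)$ for each of the bases $B$ considered. Hence $t$ is built on $A_t$, and $A_t\subseteq\mathrm{Gen}(B)$ for each such $B$. The elements of $A_t$ are in $W$. They are proper subterms of $t$, because $t$ belongs to no relevant basis.

The map $\eta$ preserves and reflects being a name. It commutes with the root constructor of every non-leaf in $W$ that is not frontier, and hence of every non-leaf in $Y$.

▷ *Step 4: $\eta$ is injective.* By induction, if $\eta(s)$ has no fresh leaf then $\eta(s)=s$.

Next, suppose that $\eta(s)$ is on the spine of $\eta(t)$, with $t$ frontier. We show $s=t$ by induction on the size of $\eta(s)$. The rightmost leaf of $\eta(s)$ is the constant $c_0$ of $t$, so $s$ is $t$ or is inner. If it were inner, its last argument would be $t$ by the induction hypothesis. Then $\eta(t)$ would be a proper subterm of itself.

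These two facts exclude collisions that involve a fixed or frontier message. Fresh leaves are distinct, and two inner messages are handled by induction.

▷ *Step 5: if $B$ covers $y\in Y$, then $\eta B$ covers $\eta(y)$.* By Steps 1, 3 and 4, $\eta$ maps anchors in $B$ of length at most $L$ to anchors in $\eta B$. So $\eta B$ is a basis.

We show by induction that for $t\in W\cap\mathrm{Gen}(B)$, the message $\eta(t)$ is built on $\eta(\mathrm{supp}_B(t))$. This is clear if $t\in B$ or $t$ is a constant. If $t\in O$, its support is one of its covers, so both $t$ and its support are fixed. If $t\notin B$ is inner, apply the induction hypothesis to its arguments. If $t$ is frontier, apply it to $A_t\subseteq\mathrm{Gen}(B)$. Now take $t=y$.

▷ *Step 6: for $y\in Y$, every cover $E$ of $\eta(y)$ is the image of a cover of $y$.* We show by induction that if $t\in W$ and $\eta(t)\in\mathrm{Gen}(E)$, then $t$ is built on a set $B_t\subseteq W\cup\mathrm{cl}(O)$ with $\eta B_t=\mathrm{supp}_E(\eta t)$.

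- If $\eta(t)\in E$, take $\{t\}$. This includes the case of a name.
- If $t$ is a constant, take $\varnothing$.
- If $t\in O$, take $\mathrm{supp}_E(t)$. It covers $t$, so it is contained in $\mathrm{cl}(O)$.
- Otherwise, if $t$ is inner, take the union of the sets obtained for its arguments.
- If $t$ is frontier, (2) shows that $A_t$ is defined and $\eta A_t\subseteq\mathrm{Gen}(E)$. Take the union of the sets obtained for $A_t$.

So $y$ is built on $B_y$, and $\eta B_y=E$. By injectivity, $|B_y|\le L$.

Let $z_0\in B_y$, and let $z'_0,\dots,z'_j$ be an anchor of $\eta(z_0)$ in $E$ with $j\le L$. We lift it to a path with $z_i\in W\cup\mathrm{cl}^{i+1}(O)$ and $\eta(z_i)=z'_i$. Let $i<j$. If $z_i\in\mathrm{cl}^{i+1}(O)$, take $z_{i+1}=z'_{i+1}$, which is in $\mathrm{cl}^{i+2}(O)$ and is fixed. Otherwise $z_i$ is inner, because $z'_i$ is not a leaf and has a name at depth at most $L$. Then one of its arguments is mapped to $z'_{i+1}$.

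The lifted path ends in a name and avoids $B_y$ after $z_0$. Hence $B_y$ is a basis, and it covers $y$.

▷ *Conclusion.* On $Y$, the map $\eta$ preserves the truth values of the atoms of $\varphi$, and it maps the range of each local quantifier bijectively onto the corresponding range. It fixes $\bar u$. Hence $\varphi(\eta x,\bar u)$ holds.

The message $\eta(x)$ is obtained from $O$ and fresh leaves by at most $|W|$ applications of a constructor or a pad, each of bounded size. Since $|W|$ is computably bounded, this gives $K$. ∎

### 4.3 All in all

*Proof of Theorem 3.3.* Choose $L$ at least as large as all bounds in the formula, and flatten its terms. Its atoms are then local. In particular, for a basis $B$, we have $x\in\mathrm{Gen}(B)$ iff some cover of $x$ is contained in $B$. It suffices to eliminate $\exists x$ in front of a local formula $\varphi(x,\bar u)$.

By Proposition 4.3, the witness can be taken among finitely many templates $\tau(\bar z,\bar c)$, with $\bar z$ ranging over $\mathrm{cl}^K(\bar u)$ and $\bar c$ distinct fresh leaves. Apply Lemma 4.2 to $\varphi(\tau(\bar z,\bar c),\bar u)$. In the result, variables denote subterms of $\bar u$, so each atom $v=c_i$ can be replaced by false. The formula $\psi_\tau(\bar z,\bar u)$ obtained does not depend on the choice of fresh leaves.

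Since fresh leaves always exist, $\exists x.\varphi$ is equivalent to the local formula $\bigvee_\tau\exists\bar z\in\mathrm{cl}^K(\bar u).\,\psi_\tau$. A local formula without free variables is a Boolean combination of truth values, which gives decidability. ∎

## 5 Undecidability

### 5.1 Reduction of Hilbert's tenth problem to value opacity

Consider a system of processes that are plain sequences of inputs and outputs. Each comes with a constructor term over leaves and its input variables. In a *complete* run, one that executes all instructions, the value of this term is the *secret* $\mathsf{sec}(\pi)$. The system is *value opaque* if, over complete runs,
$$\forall\pi.\ \exists\rho.\ \ \rho\sim\pi\ \wedge\ \mathsf{sec}(\rho)\ne\mathsf{sec}(\pi).$$

**Theorem 5.1 (undecidability of value opacity).** *Fix any theory with a binary constructor $h$ that occurs in no rule. Value opacity is undecidable, even for systems of three pairwise trace equivalent processes.*

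**Term algebra.** Let $0$ be a constant. Write $s(t)=h(t,0)$ and $\langle t_1,\dots,t_n\rangle=h(t_1,\dots h(t_n,0)\dots)$. We use five names $\mathsf a,\mathsf b,\mathsf g,\mathsf d,\mathsf e$ and one public channel, which we omit. The processes are
$$\begin{aligned}
P_0&=\mathsf{out}(\mathsf a,\ \mathsf b,\ \mathsf g,\ \mathsf d).\ \mathsf{in}(x_1,\dots,x_r).\ \mathsf{out}(\mathsf e).\ \mathsf{in}(\bar y)\\
P_1&=\mathsf{out}(s\mathsf a,\ \mathsf b,\ \mathsf g,\ \mathsf d).\ \mathsf{in}(x_1,\dots,x_r).\ \mathsf{out}\big(h(\langle s^3\mathsf a,x_1,\dots,x_r\rangle,\mathsf e)\big).\ \mathsf{in}(\bar y)\\
P_2&=\mathsf{out}\big(s^2\mathsf a,\ s\mathsf b,\ h(s\mathsf a,s\mathsf b),\ h(\mathsf g,\mathsf d)\big).\ \mathsf{in}(x_1,\dots,x_r).\ \mathsf{out}(\mathsf e).\ \mathsf{in}(\bar y)
\end{aligned}$$
where a list of arguments abbreviates successive actions. The number $r$ and the variables $\bar y$ are chosen below.

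A complete run of $P_0$ is given by arbitrary values $\bar x\in\mathrm{Gen}(\mathsf a,\mathsf b,\mathsf g,\mathsf d)$ and $\bar y\in\mathrm{Gen}(\mathsf a,\mathsf b,\mathsf g,\mathsf d,\mathsf e)$. For such a run, let $X=\langle s^2\mathsf a,x_1,\dots,x_r\rangle$ and define two substitutions of names:
$$\begin{aligned}
\alpha&=\{\mathsf a\mapsto s\mathsf a,\ \ \mathsf e\mapsto h(X\{\mathsf a\mapsto s\mathsf a\},\mathsf e)\},\\
\beta&=\{\mathsf a\mapsto s^2\mathsf a,\ \ \mathsf b\mapsto s\mathsf b,\ \ \mathsf g\mapsto h(s\mathsf a,s\mathsf b),\ \ \mathsf d\mapsto h(\mathsf g,\mathsf d)\}.
\end{aligned}$$
Since $\mathsf e$ does not occur in $X$, we have $\alpha(\mathsf e)=h(\alpha X,\mathsf e)$.

**Lemma 5.2 (the classes).** *The $\sim$-classes of complete runs are exactly the triples formed by a run of $P_0$ with inputs $(\bar x,\bar y)$, the run of $P_1$ with inputs $(\alpha\bar x,\alpha\bar y)$, and the run of $P_2$ with inputs $(\beta\bar x,\beta\bar y)$.*

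*Proof.* Each of $\alpha,\beta$ maps the five names bijectively onto a basis, so it restricts to an embedding of the set they generate. Rules mention neither $h$ nor names, and names are mapped to names or to messages with root $h$. So a left-hand side matches a tuple iff it matches its image, with injectivity accounting for repeated variables. Both embeddings therefore respect destructors.

They map the outputs of $P_0$ to those of $P_1$ and $P_2$. Hence, at each step, they map the deducible messages of $P_0$ onto those of the other process. So the images are runs, and all complete runs of $P_1$ and $P_2$ arise in this way. Lemma 2.1 gives indistinguishability, and shows that a class contains at most one run of each process. ∎

Every run extends to a complete one, so the three processes are pairwise trace equivalent.

**Core of the reduction.** One application of a substitution is enough to define all its iterates.

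**Lemma 5.3 (iteration).** *Let $\gamma$ be a substitution of names. Suppose that exactly one name $n$ has an image of the form $h(z,n)$. If $\gamma(M)=h(v,M)$, then $v=\gamma^i(z)$ for some $i\ge0$. Conversely, this equation holds for $M=\gamma^i(n)$ and $v=\gamma^i(z)$.*

*Proof.* For the converse, apply $\gamma^i$ to $\gamma(n)=h(z,n)$. The first claim is by induction on $M$, which must be a name or have root $h$. If it is a name, then $M=n$ and $v=z$. If $M=h(u,M')$, then $v=\gamma(u)$ and $\gamma(M')=h(u,M')$, so the induction hypothesis applies. ∎

We first iterate $\alpha$, and then iterate $\beta\circ\alpha^m$. For $1\le j\le r$, the $j$-th *gadget*, on terms $(A,B,C)$, has its own variables $M,N_1,\dots,N_r$ and consists of the equations
$$\alpha(M)=h(\langle A,N_1,\dots,N_r\rangle,\ M),\qquad \beta(N_j)=h\big(h(sC,B),\ x_j\big). \tag{3}$$
We write $\mathrm{im}\,\alpha$ and $\mathrm{im}\,\beta$ for the images of $\mathrm{Gen}(\mathsf a,\mathsf b,\mathsf g,\mathsf d,\mathsf e)$.

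**Lemma 5.4 (multiplication).** *The equations (3) imply that, for some $u\ge3$ and $k\ge0$,*
$$(A,B,C)=(s^u\mathsf a,\ s^{k+1}\mathsf b,\ s^{uk}\mathsf a).$$
*Conversely, given $r$ triples of this form, the $r$ gadgets can be satisfied simultaneously by inputs of $P_0$, with all right-hand sides in $\mathrm{im}\,\alpha\cap\mathrm{im}\,\beta$.*

*Proof.* Apply Lemma 5.3 to $\alpha$, with $n=\mathsf e$ and $z=\alpha X$. It gives $\langle A,\bar N\rangle=\alpha^m(X)$ for some $m\ge1$. With $u=m+2$, this means $A=s^u\mathsf a$ and $N_j=\alpha^m(x_j)$.

On messages without $\mathsf e$, the map $\beta\circ\alpha^m$ agrees with
$$\gamma_u=\{\mathsf a\mapsto s^u\mathsf a,\ \ \mathsf b\mapsto s\mathsf b,\ \ \mathsf g\mapsto h(s\mathsf a,s\mathsf b),\ \ \mathsf d\mapsto h(\mathsf g,\mathsf d)\}.$$
The second equation thus reads $\gamma_u(x_j)=h(h(sC,B),x_j)$. Lemma 5.3, with $n=\mathsf d$ and $z=\mathsf g$, gives $h(sC,B)=\gamma_u^i(\mathsf g)$. Since $\mathsf g$ is a name, $i=k+1$ for some $k\ge0$. The first claim follows from
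$$\gamma_u^{k+1}(\mathsf g)=h(s^{1+uk}\mathsf a,\ s^{k+1}\mathsf b).$$

Conversely, let the $j$-th triple have parameters $u_j,k_j$. Take $x_j=\gamma_{u_j}^{k_j+1}(\mathsf d)$. This determines $X$ and $\alpha$. In gadget $j$, put $m=u_j-2$, $M=\alpha^{m-1}(\mathsf e)$ and $N_l=\alpha^m(x_l)$. The equations hold by Lemma 5.3.

For the images, let
$$I=\mathrm{Gen}\big(s^2\mathsf a,\ s\mathsf b,\ h(s\mathsf a,s\mathsf b),\ h(\mathsf g,\mathsf d)\big)=\beta\big(\mathrm{Gen}(\mathsf a,\mathsf b,\mathsf g,\mathsf d)\big).$$
Checking the four generators shows that $I\subseteq\mathrm{im}\,\alpha\cap\mathrm{im}\,\beta$ and $\alpha(I)\subseteq I$. The second right-hand side equals $\beta(N_j)$, which is in $I$. Each $x_j$ is in $I$, hence so are $X$ and all $\alpha^i(X)$. The first right-hand side equals
$$\alpha^m(\mathsf e)=h(\alpha^mX,\dots h(\alpha X,\mathsf e)\dots).$$
It lies in $\mathrm{im}\,\alpha$, and also in $\mathrm{Gen}(I\cup\{\mathsf e\})=\mathrm{im}\,\beta$. ∎

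**Formal construction.**

*Proof of Theorem 5.1.* Solvability of polynomial equations in natural numbers is undecidable [M70]. Shift the unknowns so that they range over integers at least 3, and move negative terms across. Then multiply both sides by 3 and add 3 to each. Naming all subexpressions gives a system of constants, sums and products in which every value is at least 3.

Sums are removed by Robinson's identity [R49]: for $w>0$,
$$u+v=w\iff(uw+1)(vw+1)=w^2(uv+1)+1.$$
We may thus start from constraints $u=n$ (with $n\ge3$), $u=v+1$ and $u=vw$, over integers at least 3.

For each unknown $u$, take variables $A_u,B_u,C_u$ and the gadgets on $(A_u,s^4\mathsf b,C_u)$ and $(s^3\mathsf a,B_u,C_u)$. By Lemma 5.4, they express that $A_u=s^u\mathsf a$, $B_u=s^{u+1}\mathsf b$ and $C_u=s^{3u}\mathsf a$ for a single integer $u\ge3$.

Translate $u=vw$ by the gadget on $(A_v,B_w,A_u)$. Translate $u=n$ by $A_u=s^n\mathsf a$, and $u=v+1$ by $A_u=s(A_v)$. Replace each of these plain equations $t=t'$ by the two equations $\alpha(y)=t$ and $\alpha(y)=t'$, with $y$ new.

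Every equation now has the form $\alpha(y)=t$ or $\beta(y)=t$, where $y$ is a variable. Complete each with a new variable for the other substitution. This yields a system
$$t_i=\alpha(y_i)=\beta(y'_i)\qquad(1\le i\le q). \tag{4}$$
Let $r$ be the number of gadgets, and let $\bar y$ list all variables other than $\bar x$.

By Lemma 5.4, inputs of $P_0$ that satisfy (4) give a solution of the arithmetic constraints. Conversely, an arithmetic solution gives such inputs. The new variables can be given values because every $t_i$ then lies in both images, by Lemma 5.4 and because $s^n\mathsf a\in I$ for $n\ge2$.

Give $P_0,P_1,P_2$ the secrets $\langle t_1,\dots,t_q\rangle$, $\langle y_1,\dots,y_q\rangle$ and $\langle y'_1,\dots,y'_q\rangle$ respectively. By Lemma 5.2, the three secrets in a class coincide exactly when (4) holds. So the system is value opaque iff the arithmetic constraints have no solution. ∎

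For these systems, value opacity also says that no three distinct indistinguishable complete runs have the same secret. Undecidability therefore already arises with three universal quantifiers and no alternation.

### 5.2 Patterns with a fork

**Proposition 5.5 (forks).** *If $G$ has a fork, then $\mathrm{Check}(G)$ is undecidable for every fixed theory as in Theorem 5.1.*

*Proof.* Let $u_0,\dots,u_k$ be a fork whose colour changes at $u_j$. Take a system from the proof of Theorem 5.1, and let $N$ be the number of visible steps of its complete runs. Write $\hat u$ for $u$ if it is a message variable, and for $\mathsf{sec}(u)$ if it is a run variable.

Quantify $u_0$ and $u_k$ existentially and all other variables universally. Restrict the run variables of the fork to complete runs, which needs only unary formulas. Take the matrix
$$\Big(\bigwedge_{1\le i<j}\hat u_i=\hat u_{i+1}\ \wedge\bigwedge_{j\le i<k}u_i\sim_Nu_{i+1}\Big)\ \to\ \hat u_0=\hat u_1 .$$
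This sentence conforms to $G$.

For fixed $u_k$, the values of $\hat u_1$ allowed by the premise are exactly the secrets in the class of $u_k$. The inner variables are quantified after both ends. So the sentence holds iff some class has a single secret, that is, iff the system is not value opaque. The argument includes the case $u_0=u_k$. ∎

### 5.3 Patterns with a recipe edge

**Proposition 5.6 (common recipes).** *If $G$ has a recipe edge, then $\mathrm{Check}(G)$ is undecidable when the only function symbol is a binary constructor $h$.*

*Proof.* Second-order unification over constants and one binary symbol is undecidable [G81]. After flattening, an instance has first-order unknowns $\bar y$ and second-order unknowns $F_1,\dots,F_m$. Its equations have the form $t=t'$ or $y_k=F_l(t_1,\dots,t_r)$, where $t,t',t_i$ are first-order. By repeating arguments we give all $F_l$ the same arity $r$. It suffices to look for ground solutions.

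With distinct names $n_1,\dots,n_r$, let
$$P=\mathsf{in}(\bar y).\ \mathsf{out}(n_1,\dots,n_r).\ \mathsf{in}(z_1,\dots,z_m).\ \mathsf{out}(0).$$
For an equation $y_k=F_l(t_1,\dots,t_r)$, add the process
$$\mathsf{in}(\bar y).\ \mathsf{out}(t_1,\dots,t_r).\ \mathsf{in}(z_1,\dots,z_m).\ \mathsf{if}\ y_k=z_l\ \mathsf{then}\ 0\ \mathsf{else}\ \mathsf{out}(0).$$
For an equation $t=t'$, add the same process with $r$ constant outputs and the test $t=t'$.

A complete run of $P$ has exactly one labelling. It gives a ground term for each $y_k$ and a term over $\mathsf{ax}_1,\dots,\mathsf{ax}_r$ for each $F_l$. These labellings are precisely the candidate solutions. A candidate labels a run of the process of an equation iff it violates that equation.

The instance is therefore solvable iff there is a complete run $\pi$ of $P$ such that every run $\rho\asymp\pi$ is a run of $P$. Take for $\pi$ the earlier end of the recipe edge and for $\rho$ the later one. ∎

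The same construction shows that trace inclusion becomes undecidable if static equivalence is dropped from its definition: compare $P$ with the non-deterministic choice between the other processes. The clause on static equivalence is thus essential to the decidability result of [CKR24].

## 6 Conclusion and future work

We have classified the patterns of first-order hyperproperties for bounded processes and constructor-destructor subterm convergent theories with a constructor of arity at least two. Unguarded quantifiers and alternation do not by themselves cause undecidability. It arises when recipes are shared between distinguishable runs, or when messages and views are compared along a fork. Value opacity shows that the second situation occurs in an ordinary security property.

The dichotomy allows all quantifiers on a given pattern. A finer classification would fix the quantifiers too. In particular, we leave open the alternation-free case of two runs related by both messages and views. We have also not determined the exact complexity of the decidable cases, beyond the non-elementary lower bound. Finally, our quantifier elimination relies on the freeness of constructors, so primitives such as exclusive or would need different arguments.

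## References

[AC06] M. Abadi and V. Cortier. Deciding knowledge in security protocols under equational theories. *Theor. Comput. Sci.* 367, 2006.

[ACRT12] T. Avanesov, Y. Chevalier, M. Rusinowitch and M. Turuani. Intruder deducibility constraints with negation. Decidability and application to secured service compositions. arXiv:1207.4871, 2012.

[B05] M. Baudet. Deciding security of protocols against off-line guessing attacks. *ACM CCS*, 2005.

[BDMR22] G. Barthe, U. Dal Lago, G. Malavolta and I. Rakotonirina. Tidy: symbolic verification of timed cryptographic protocols. *ACM CCS*, 2022.

[CD94] H. Comon and C. Delor. Equational formulae with membership constraints. *Inf. Comput.* 112, 1994.

[CD07] M. Cohen and M. Dam. A complete axiomatization of knowledge and cryptography. *LICS*, 2007.

[CDK09] R. Chadha, S. Delaune and S. Kremer. Epistemic logic for the applied pi calculus. *FMOODS/FORTE*, 2009.

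[CKR24] V. Cheval, S. Kremer and I. Rakotonirina. DeepSec: Deciding equivalence properties for security protocols – Improved theory and practice. *TheoretiCS* 3, 2024. arXiv:2211.03225.

[CS10] M. R. Clarkson and F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18, 2010.

[DV96] A. Degtyarev and A. Voronkov. The undecidability of simultaneous rigid E-unification. *Theor. Comput. Sci.* 166, 1996.

[FR79] J. Ferrante and C. Rackoff. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718, 1979.

[FS05] B. Finkbeiner and S. Schewe. Uniform distributed synthesis. *LICS*, 2005.

[G81] W. D. Goldfarb. The undecidability of the second-order unification problem. *Theor. Comput. Sci.* 13, 1981.

[HS04] D. Hughes and V. Shmatikov. Information hiding, anonymity and privacy: a modular approach. *J. Comput. Secur.* 12, 2004.

[M70] Yu. Matiyasevich. Enumerable sets are Diophantine. *Soviet Math. Dokl.* 11, 1970.

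[M71] A. I. Mal'cev. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*, North-Holland, 1971.

[M19] K. Minami. Trace equivalence and epistemic logic to express security properties. arXiv:1903.03719, 2019.

[R49] J. Robinson. Definability and decision problems in arithmetic. *J. Symb. Logic* 14, 1949.

[RBS24] I. Rakotonirina, G. Barthe and C. Schneidewind. Decision and complexity of Dolev-Yao hyperproperties. *Proc. ACM Program. Lang.* 8 (POPL), 2024.

[RT03] M. Rusinowitch and M. Turuani. Protocol insecurity with a finite number of sessions and composed keys is NP-complete. *Theor. Comput. Sci.* 299, 2003.

[S75] S. Shelah. The monadic theory of order. *Ann. of Math.* 102, 1975.

[TC11] B. Toninho and L. Caires. A spatial-epistemic logic for reasoning about security protocols. arXiv:1102.5584, 2011.

[V87] K. N. Venkataraman. Decidability of the purely existential fragment of the theory of term algebras. *J. ACM* 34, 1987.
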